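# Sharp approximation rates for ReLU networks under single-neuron certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable verifiers bound a neural network on a box of inputs by relaxing each ReLU separately, and the triangle relaxation is the tightest method of this kind. Networks certified in this way are known to be universal approximators. We study how large they must be. With $N$ units, depth $L$ and polynomially bounded weights, the certified error is at least of order $(NL\log N)^{-2}$ for every non-affine $C^2$ function, in every dimension. The exponential convergence of deep networks therefore cannot be certified. The order $(NL)^{-2}$ is attained for all analytic functions of one variable and for a multivariate class. For piecewise linear functions of several variables, the worst-case error is $N^{-1}$ at bounded depth, and $(NL)^{-1}$ at every depth for one-sided certificates, up to a logarithm. In one variable, every piecewise linear function can be certified exactly.

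## 1. Introduction

Most scalable verifiers replace each ReLU of a network by a convex set, and then bound the output over a box of inputs. Examples are interval bound propagation (IBP) [5], CROWN [16] and DeepPoly [13]. The tightest is the triangle relaxation [4, 12]. The bounds depend on the network and not only on the function that it represents. Approximation with a certificate is thus a different problem from ordinary approximation.

Baader, Mirman and Vechev [1] proved that every continuous function can be approximated by a network whose IBP bounds are nearly exact on all boxes, and asked what size is required (see also [8, 14]). Baader, Müller, Mao and Vechev [2] proved that exact bounds are impossible for $\max(x_1,x_2)$, even with the triangle relaxation. They suggested that tighter relaxations make a given architecture more expressive, and they left open whether all univariate piecewise linear functions can be certified exactly. We know of no published lower bound on the cost of certifying an approximation with the triangle relaxation. In particular, these works do not decide whether the exponential convergence of deep networks [15] survives certification.

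Relaxations that treat several neurons jointly behave differently [7] and are outside our scope.

Our contributions, for networks with $N$ units, depth $L$ and parameters bounded by $N$, are the following.

- Every non-affine $C^2$ function has certified error at least $c(NL\log N)^{-2}$. The maximum of two numbers has certified error at least $c(NL\log N)^{-1}$ (Corollary 2.11).
- The first bound is sharp at all large enough depths, up to the logarithm (Theorem 3.4). For $x^2$, accuracy $\varepsilon$ costs about $\varepsilon^{-1/4}$ units, against $\varepsilon^{-1/2}$ under IBP.
- The second bound is sharp at bounded depth, and at all large enough depths for one-sided certificates, again up to the logarithm (Theorem 3.6).
- Every univariate piecewise linear function has an exactly certified network (Theorem 3.1). This settles the open entry for the triangle relaxation in [2, Table 1].

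Section 2 defines the relaxation and proves the lower bounds. Section 3 gives the matching constructions. Section 4 treats $x^2$, $x_1x_2$ and the maximum, and Section 5 lists what remains open.

**Notation.** We write $\sigma(t)=\max(0,t)$ and $\Omega=[0,1]^d$. A box is a product of compact intervals, possibly degenerate. Piecewise linear functions are continuous and have finitely many pieces. The positive constants $c,C,L_0,\varepsilon_0$ depend only on the target function and may change from line to line.

## 2. Networks certified by the triangle relaxation

A network with $N$ units is given by
$$
z_j=b_j+\sum_{i\le d}v_{ji}x_i+\sum_{i<j}w_{ji}y_i,\qquad y_j=\sigma(z_j),\qquad j=1,\dots,N,
$$
and by an output $g$ which is affine in $(x,y)$. We write $z_j(x)$ and $g(x)$ for the values computed at the input $x$. The depth of a unit is the number of units on the longest path ending at it. The depth of the network is the largest of these.

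Let $T(l,u)$ be the convex hull of the graph of $\sigma$ over $[l,u]$. It is described by $l\le z\le u$ and $\sigma(z)\le y\le\chi(z)$. Here the chord $\chi$ is affine, has slope in $[0,1]$, and agrees with $\sigma$ at $l$ and $u$.

**Definition 2.1 (Triangle relaxation).** Given a box $X$, set $P_0=X$ and, successively,
$$
[l_j,u_j]=z_j(P_{j-1}),\qquad P_j=\{(p,y_j):\ p\in P_{j-1},\ (z_j(p),y_j)\in T(l_j,u_j)\}.
$$
The points of $P_N$ are the *feasible states*. The certified range is the interval $g^\Delta(X)=g(P_N)$.

The true state at any $x\in X$ is feasible, so $g(X)\subset g^\Delta(X)$.

**Definition 2.2 (Certified errors).** A network is *$\varepsilon$-certified* for $f\in C(\Omega)$ if
$$
g^\Delta(X)\subset\big[\min_Xf-\varepsilon,\ \max_Xf+\varepsilon\big]\quad\text{for every box }X\subset\Omega .
$$
It is *upper $\varepsilon$-certified* if $\|g-f\|_\infty\le\varepsilon$ and $\max g^\Delta(X)\le\max_Xf+\varepsilon$ for every box. We denote by $E(f;N,L)$ and $E^+(f;N,L)$ the respective infima of $\varepsilon$ over networks with at most $N$ units, depth at most $L$, and all parameters in $[-N,N]$.

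Taking boxes reduced to a point shows that $E^+\le E$.

**Lemma 2.3.** Fix an input box.

(i) If $z_j\in[l,u]$ on all feasible states, then $(z_j,y_j)\in T(l,u)$ on all feasible states. In particular, $\sigma(l)\le y_j\le\sigma(u)$.

(ii) Suppose that the inputs of a subnetwork $\tilde g$ are affine functions of earlier variables, and that they lie in a box $\tilde X$ on all feasible states. Then its output lies in $\tilde g^\Delta(\tilde X)$ on all feasible states.

*Proof.* Each $P_j$ projects onto $P_{j-1}$, so $[l_j,u_j]$ is the range of $z_j$ on $P_N$. Since $T(l,u)$ increases with $[l,u]$, we get (i). Applying (i) to the units of $\tilde g$ in order shows that every feasible state restricts to a feasible state of $\tilde g$ on $\tilde X$. ∎

Inside a network we always use the realizations
$$
\max(a,b)=b+\sigma(a-b),\qquad \min(a,b)=a-\sigma(a-b),\qquad [t]_a^b=b-\sigma\big(b-a-\sigma(t-a)\big).
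$$
On feasible states, the first is at least both arguments and the second is at most both arguments. The third clips $t$ to a fixed interval $[a,b]$. By Lemma 2.3(i), clipping and the minimum with a constant send an interval of feasible values into its true image.

**Remark 2.4.** Consider any verifier that replaces each unit by a convex superset of its graph, over pre-activation bounds derived from the earlier relaxed units. By induction, its output interval contains $g^\Delta(X)$, see [12]. Our lower bounds therefore also apply to IBP, CROWN and DeepPoly.

### 2.1. Previous works

We recall three results. Only the last one is used in our proofs.

**Theorem 2.5 (Baader–Mirman–Vechev [1]).** For every $f\in C(\Omega)$ and $\varepsilon>0$ there is an $\varepsilon$-certified network, even when IBP replaces the triangle relaxation.

**Theorem 2.6 (Baader–Müller–Mao–Vechev [2]).** No finite network computes $\max(x_1,x_2)$ with exact triangle bounds on every box.

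**Theorem 2.7 (Ovchinnikov [10]).** A piecewise linear function on a closed convex domain with nonempty interior is a finite maximum of finite minima of the affine functions that it equals on its full-dimensional pieces.

### 2.2. New lower bounds

The relaxation accepts an average of true states, even one that uses inputs outside the box, unless some unit has a much larger amplitude just outside the box than inside it. The weights limit how often amplitudes can grow in this way.

To make this precise, replace every parameter by its absolute value and evaluate the network at $x=(1,\dots,1)$. Let $R_j$ be the value of unit $j$, and let $\Pi$ be the output. This is the path norm [9], with biases included. Let $G_j$ be the sum, over all paths from unit $j$ to the output, of the product of the absolute weights. As in the Lipschitz bound of [11], these sums control the propagation of perturbations. One has
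$$
|z_j(x)|\le R_j\ \text{ on }\Omega,\qquad R_jG_j\le\Pi .
$$
Units with $G_j=0$ affect neither $g$ nor $g^\Delta$, and we delete them. Fix $\varepsilon>0$ and set $\tau_j=\varepsilon/(NG_j)$. For a box $X\subset\Omega$, define
$$
p_j(X)=\tau_j+\max_{x\in X}\sigma(z_j(x)),\qquad q_j(X)=\tau_j+\max_{x\in X}\sigma(-z_j(x)),
$$
$$
\Phi(X)=\sum_j\log\frac{p_j(X)\,q_j(X)}{\tau_j^2}.
$$
The potential $\Phi$ increases with $X$, and
$$
0\le\Phi(X)\le\Theta:=2N\log(1+N\Pi/\varepsilon). \tag{2.1}
$$

**Lemma 2.8.** Let $X\subset X'\subset\Omega$ be boxes and let $S\subset X'$ be a segment. There is a finitely supported measure $\nu\ge0$ on $S$, of mass at most $\Phi(X')-\Phi(X)$, with the following property. If $\mu\ge\nu$ is a probability measure on $S$ with barycentre in $X$, then
$$
\operatorname{dist}\Big(\int g\,d\mu,\ g^\Delta(X)\Big)\le\varepsilon .
$$

*Proof.* Write $p_j=p_j(X)$ and $q_j=q_j(X)$, and set
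$$
\delta_j=\log\frac{p_j(X')}{p_j}+\log\frac{q_j(X')}{q_j}.
$$
For each $j$ such that $z_j$ vanishes somewhere on $S$, place the mass $\delta_j$ at one of its zeros in $S$. This defines $\nu$.

Given $\mu$, let $\bar x,\bar z_j,\bar y_j$ be the averages of the true values, and put $\lambda_j=\bar y_j-\sigma(\bar z_j)\ge0$. Let $\chi_j$ be the chord of unit $j$ in the relaxation on $X$. We claim that, for every $j$,
$$
\lambda_j\le\tau_j\qquad\text{or}\qquad \bar y_j\le\chi_j(\bar z_j)+\tau_j. \tag{2.2}
$$

If $z_j$ has no zero on $S$, it has constant sign there and $\lambda_j=0$. Otherwise let $\alpha=\int\sigma(z_j)d\mu$ and $\beta=\int\sigma(-z_j)d\mu$, so that $\lambda_j=\min(\alpha,\beta)$. The function $\sigma(z_j)/p_j+\sigma(-z_j)/q_j$ is at most $e^{\delta_j}$ on $X'$, and it vanishes at a point of $\mu$-mass at least $\delta_j$. Hence
$$
\frac{\alpha}{p_j}+\frac{\beta}{q_j}\le(1-\delta_j)e^{\delta_j}\le1. \tag{2.3}
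$$
If $z_j(x)\le0$ on all of $X$, or $z_j(x)\ge0$ on all of $X$, then $p_j$ or $q_j$ equals $\tau_j$. In that case (2.3) gives $\lambda_j\le\tau_j$.

In the remaining case, the true range of $z_j$ on $X$ is $[-q_j+\tau_j,\,p_j-\tau_j]$. It contains $0$ and is contained in $[l_j,u_j]$. Since $\chi_j$ has slope in $[0,1]$, the inequality $y\le\chi_j(z)+\tau_j$ holds at the three points $(p_j,p_j)$, $(-q_j,0)$ and $(0,0)$. By (2.3), the point $(\bar z_j,\bar y_j)=(\alpha-\beta,\alpha)$ lies in their convex hull. This proves (2.2).

We now construct a feasible state close to the average. Take the input $\bar x$. In order, compute $\hat z_j$ from $\bar x,\hat y_1,\dots,\hat y_{j-1}$ and set
$$
\hat y_j=\psi_j(\hat z_j),\qquad \psi_j(z)=\min\big(\chi_j(z),\,\sigma(z)+\lambda_j\big).
$$
By induction $\hat z_j\in[l_j,u_j]$, so $\sigma(\hat z_j)\le\hat y_j\le\chi_j(\hat z_j)$ and the state is feasible. Moreover,
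$$
|\hat y_j-\bar y_j|\le|\hat z_j-\bar z_j|+\tau_j .
$$
In the first case of (2.2), this holds because $\hat y_j-\sigma(\hat z_j)$ and $\bar y_j-\sigma(\bar z_j)$ both lie in $[0,\tau_j]$. In the second case, it holds because $\psi_j$ is 1-Lipschitz and $|\psi_j(\bar z_j)-\bar y_j|\le\tau_j$.

Finally, $|\hat z_j-\bar z_j|\le\sum_{i<j}|w_{ji}||\hat y_i-\bar y_i|$. Expanding this recursion, the output of the feasible state differs from $\int g\,d\mu$ by at most $\sum_jG_j\tau_j\le\varepsilon$. ∎

**Lemma 2.9.** Let $g$ be upper $\varepsilon$-certified for $f$. Let $X_1\subset\dots\subset X_{n+1}\subset\Omega$ be boxes, with $n\ge1$, and let $v\in\mathbb R^d$. For each $i\le n$, assume that:

- $f$ attains its maximum over $X_i$ at a point $x^i$;
- the segment $S_i=[x^i-v,x^i+v]$ lies in $X_{i+1}$, and $f$ is convex on it;
- $D_i:=f(x^i+v)+f(x^i-v)-2f(x^i)>12\varepsilon$.

Then $n<4\Theta$.

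*Proof.* Otherwise (2.1) gives an index $i$ with $\Phi(X_{i+1})-\Phi(X_i)\le1/4$. Let $\nu$ be the measure of Lemma 2.8 on $S_i$. Add masses $\alpha_\pm$ at $x^i\pm v$ to obtain a measure $\mu$ of total mass 1 and barycentre $x^i$. These two conditions give $\alpha_++\alpha_-\ge3/4$ and $|\alpha_+-\alpha_-|\le1/4$, so $\alpha_\pm\ge1/4$.

Remove the mass $1/4$ from each endpoint. The remainder has mass $1/2$ and barycentre $x^i$, and Jensen's inequality applied to it yields $\int f\,d\mu\ge f(x^i)+D_i/4$. On the other hand,
$$
\int f\,d\mu\le\int g\,d\mu+\varepsilon\le\max g^\Delta(X_i)+2\varepsilon\le f(x^i)+3\varepsilon .
$$
This contradicts $D_i>12\varepsilon$. ∎

We say that $f$ has an *oblique crease* if $f=\max(\ell_1,\ell_2)$ near an interior point $a$, where $\ell_1,\ell_2$ are affine, $\ell_1(a)=\ell_2(a)$, both gradients have nonnegative entries, and their difference has entries of both signs. The function $\max(x_1,x_2)$ is an example.

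**Theorem 2.10.** The following bounds hold for $0<\varepsilon\le\varepsilon_0$ and for networks of any depth.

(a) If $f\in C^2(\Omega)$ is not affine, every $\varepsilon$-certified network satisfies
$$N\log(1+N\Pi/\varepsilon)\ge c\,\varepsilon^{-1/2}.$$

(b) If $f$ has an oblique crease, every upper $\varepsilon$-certified network satisfies
$$N\log(1+N\Pi/\varepsilon)\ge c\,\varepsilon^{-1}.$$

*Proof.* (a) Replace $(f,g)$ by $(-f,-g)$ if necessary. There are then a direction $e$ with $\|e\|_\infty=1$ and a cube on which $\partial_e^2f\ge\kappa>0$. Shrinking the cube once per coordinate, we find $w\in\{\pm1\}^d$ such that $w_k\partial_kf\ge0$ on it for all $k$. Write two opposite vertices as $a$ and $a+\rho w$, with $\rho>0$.

Let $x^i=a+ihw$, and let $X_i$ be the box with opposite vertices $a$ and $x^i$. Take $v=he$ and $n=\lfloor\rho/h\rfloor-1$. The first two hypotheses of Lemma 2.9 hold, and $D_i\ge\kappa h^2$. The choice $h=(13\varepsilon/\kappa)^{1/2}$ proves (a).

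(b) There is a vector $w$ orthogonal to $\nabla\ell_1-\nabla\ell_2$ with all entries at least 1. Choose $\rho>0$ such that $f=\max(\ell_1,\ell_2)$ on the box $[a,a+\rho w]$. Let $e$ be a coordinate vector with $\kappa:=|\partial_e(\ell_1-\ell_2)|>0$. Define $x^i,X_i,v,n$ as above. The points $x^i$ lie on the crease, so $D_i=\kappa h$. Take $h=13\varepsilon/\kappa$. ∎

**Corollary 2.11.** Let $N\ge2$ and $1\le L\le N$. Under the hypotheses (a) and (b), respectively,
$$
E(f;N,L)\ge\frac{c}{(NL\log N)^2},\qquad E^+(f;N,L)\ge\frac{c}{NL\log N}.
$$

*Proof.* Induction on the depth gives $\Pi\le(N(N+d+1))^{L+1}$. Let $r=2$ in case (a) and $r=1$ in case (b). Suppose that the error $\varepsilon=\eta(NL\log N)^{-r}$ is achieved, with $\eta$ small. Theorem 2.10 gives
$$
c\,\eta^{-1/r}NL\log N\le CN\big(L\log N+\log(1/\eta)\big).
$$
This is false when $\eta$ is below a constant depending only on $f$. ∎

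The same proof covers any polynomial bound on the parameters. Letting $\varepsilon\to0$ in Theorem 2.10(b) recovers Theorem 2.6.

## 3. Certified constructions

### 3.1. Piecewise linear functions of one variable

The slicing of the range in the next proof comes from [1], and the use of clipped ramps from [2].

**Theorem 3.1.** Every piecewise linear function $f$ on a compact interval has a $0$-certified network of depth at most 5.

*Proof.* First consider $\zeta(t)=\operatorname{dist}(t,2\mathbb Z)$ on $[0,p]$, realized as
$$
\zeta(t)=\Big[t+2\sum_{k=1}^{p}(-1)^k\sigma(t-k)\Big]_0^1 .
$$
Let $J$ be an input interval. If its interior contains two integers, then $\zeta(J)=[0,1]$ and the clipping makes the certificate exact. Otherwise all units in the sum but at most one are affine on $J$. The sum is then an affine function on a single triangle whose vertices are true states, and the certificate is again exact.

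Now take $f$ on $[0,1]$. Let $v_0<\dots<v_q$ be its values at the breakpoints and endpoints. Then
$$
f=v_0+\sum_{i<q}(v_{i+1}-v_i)f_i,\qquad f_i=\Big[\frac{f-v_i}{v_{i+1}-v_i}\Big]_0^1 .
$$
The graph of $f_i$ consists of constant parts and complete ramps between 0 and 1. Therefore $f_i=\zeta\circ V_i$, where $V_i(x)=f_i(0)+\int_0^x|f_i'|$.

The function $V_i$ is a constant plus a sum of clipped increasing affine functions, so it is certified exactly. By Lemma 2.3(ii), so is $f_i$. Each $f_i$ is a nondecreasing function of $f$. On any interval, the $f_i$ thus have a common maximizer and a common minimizer, and their exact bounds add up to those of $f$. ∎

### 3.2. Smooth functions

Without certification, $O(K+m)$ units can produce $Km$ linear pieces by reusing $m$ units in each of $K$ windows, see for example [3]. To keep the certificate, we multiply the amplitude by a large factor from each window to the next. This is the growth that Lemma 2.8 requires.

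We use one relation that IBP does not detect. Suppose that $r\in[0,\xi]$ on feasible states and that $0<\gamma\le\xi$. Then
$$
s=\min(1,r/\gamma)\quad\text{satisfies}\quad 0\le s\le1\ \text{ and }\ r\le\xi s \tag{3.1}
$$
on feasible states. Indeed, the chord of $\sigma(1-r/\gamma)$ over $0\le r\le\xi$ is $1-r/\xi$, and Lemma 2.3(i) applies.

**Lemma 3.2.** Let $\varphi$ be convex, nondecreasing, 1-Lipschitz and piecewise linear on $[0,1]$, with $\varphi(0)=0$ and at most $Km$ pieces. For $0<\gamma\le1/2$, it has a $5K\gamma$-certified network with at most $4K+m$ units, depth at most 5, and parameters bounded by $2\gamma^{-K}$.

*Proof.* Choose $0=t_0<\dots<t_K=1$ with at most $m$ pieces in each window. For $0\le\xi\le t_{k+1}-t_k$, write
$$
\varphi(t_k+\xi)-\varphi(t_k)=\varphi_k(\xi):=\sum_{j=1}^mc_{kj}\sigma(\xi-\theta_{kj}),
$$
with $c_{kj}\ge0$, $\sum_jc_{kj}\le1$ and $\theta_{kj}\in[0,1]$. We use this formula for $\varphi_k$ on all of $[0,1]$. Set $H_k=\varphi(t_{k+1})-\varphi(t_k)$ and $\beta_k=\sum_jc_{kj}\theta_{kj}$, so that
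$$
\sum_jc_{kj}\max(\xi,\theta_{kj})=\varphi_k(\xi)+\beta_k\le1. \tag{3.2}
$$
With $\Lambda=1/\gamma$ and $0\le k<K$, the network is
$$
r_k=\sigma(x-t_k),\qquad s_k=\min(1,r_k/\gamma),
$$
$$
A_j=\sum_k\Lambda^kc_{kj}r_k,\qquad B_j=\sum_k\Lambda^kc_{kj}\theta_{kj}s_k,\qquad Y=\sum_j\max(A_j,B_j),
$$
$$
F_k=\big[\Lambda^{-k}Y-\beta_k\big]_0^{H_k},\qquad g=\sum_kF_k .
$$
It has the stated size, depth and parameter bound. Consider its feasible states on $[l,u]$. They satisfy $r_k,s_k\in[0,1]$.

*Lower bound.* If $l-t_k\ge\gamma$, then $r_k\ge l-t_k$ and $s_k=1$. All terms of $A_j$ and $B_j$ are nonnegative, and a relaxed maximum is at least both arguments. So (3.2) gives $Y\ge\Lambda^k(\varphi_k(l-t_k)+\beta_k)$, whence $F_k\ge\min(H_k,\varphi_k(l-t_k))$. Now
$$
\varphi(l)=\sum_k\min\big(H_k,\varphi_k(\sigma(l-t_k))\big),
$$
and each term with $l-t_k<\gamma$ is at most $\gamma$. Since all $F_k\ge0$, we get $g\ge\varphi(l)-K\gamma$.

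*Upper bound.* Let $k<K$ be the largest index with $t_k\le u$, and set $\xi=\max(u-t_k,\gamma)$. For $i>k$ one has $r_i=s_i=0$. Put $e_j=\sum_{i<k}\Lambda^ic_{ij}$, so that $\sum_je_j\le2\gamma\Lambda^k$. By (3.1),
$$
A_j-B_j\le\Lambda^kc_{kj}(\xi-\theta_{kj})s_k+e_j\le\Lambda^kc_{kj}\sigma(\xi-\theta_{kj})+e_j .
$$
The right side is a nonnegative constant, so it also bounds the relaxed unit $\sigma(A_j-B_j)$. Adding $B_j\le\Lambda^kc_{kj}\theta_{kj}+e_j$ and summing over $j$ gives
$$
Y\le\Lambda^k\big(\varphi_k(\xi)+\beta_k+4\gamma\big)\le3\Lambda^k .
$$
Consequently $F_i\le H_i$ for $i<k$, $F_k\le\varphi_k(u-t_k)+5\gamma$, and $F_i\le3\gamma$ for $i>k$. Thus $g\le\varphi(u)+5K\gamma$. ∎

Concave nondecreasing functions are handled by applying the lemma to $\varphi(1)-\varphi(1-x)$. We next exchange large weights for depth.

**Lemma 3.3.** Let $N\ge\max(2,\|f\|_\infty)$. Suppose that $f$ has an $\varepsilon$-certified network of depth $D$ with parameters bounded by $N^p$, where $p\ge1$ is an integer. At the cost of $1+(D+1)(p+1)$ additional units and layers, the parameters can be brought into $[-N,N]$. The same holds for upper certification.

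*Proof.* Replace the output $g$ by $\sigma(g+\|f\|_\infty)-\|f\|_\infty$. This preserves both kinds of certification, and the parameters are bounded by $Q=N^{p+1}$.

Multiply each unit of depth $i$ by $Q^{-i}$, adjusting the weights accordingly. Positive rescaling maps triangles to triangles, and all parameters entering the units now lie in $[-1,1]$. Restore the scale of the last unit with at most $(D+1)(p+1)$ units $t\mapsto\sigma(Nt)$. Their inputs are nonnegative, so they are relaxed exactly. ∎

Call a $C^2$ function on a compact interval *admissible* if the interval splits into finitely many subintervals on which the function is convex or concave. Every real-analytic function is admissible.

**Theorem 3.4.** Let $f(x)=f_0(f_1(x_1)+\dots+f_d(x_d))$ be non-affine, with all $f_i$ admissible. In particular, $f$ may be any non-affine admissible function of one variable. Then, for $L_0\le L\le N$,
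$$
\frac{c}{(NL\log N)^2}\le E(f;N,L)\le\frac{C}{(NL)^2}.
$$

*Proof.* The lower bound is Corollary 2.11. For the upper bound, let $K=\lfloor cL\rfloor$, $m=\lfloor cN\rfloor$ and $\gamma=N^{-5}$, with $c$ small.

First let $f$ be admissible on $[0,1]$. Split $[0,1]$ into finitely many intervals on which $f$ is monotone and either convex or concave. With $V(x)=\int_0^x|f'|$, one has $f=Z\circ V$ for a fixed 1-Lipschitz piecewise linear function $Z$.

On each interval $[a,b]$ of the splitting, $V$ is $C^2$, nondecreasing, and convex or concave. Its interpolant with $Km$ equal pieces keeps the monotonicity and the convexity or concavity, and has error $O((Km)^{-2})$. After affine normalization, apply Lemma 3.2 to this interpolant minus $V(a)$, with input $[x]_a^b$. Then sum over the intervals. On $[l,u]$, the feasible values of the sum lie in $[V(l)-\delta,V(u)+\delta]$, where $\delta=O((NL)^{-2})$.

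Clip the sum to $[0,V(1)]$ and apply the network of Theorem 3.1 for $Z$. By Lemma 2.3(ii), the result is $\delta$-certified for $f$.

In the general case, the range of $\sum_if_i(x_i)$ on a box is the sum of the ranges of the $f_i$. Add their networks, clip to the domain of $f_0$, and apply the network for $f_0$. Since $f_0$ is Lipschitz, the error remains $O((NL)^{-2})$.

This network has $O(K+m)$ units, bounded depth, and parameters bounded by $N^{O(K)}$. Lemma 3.3 adds $O(K)$ units and layers. For $c$ small and $L_0$ large, the result has at most $N$ units and depth at most $L$. ∎

### 3.3. Piecewise linear functions of several variables

The same growth of amplitudes gives an upper certificate for the maximum.

**Lemma 3.5.** Let $q\ge2$, $h=1/(Km)$ and $\Lambda=q/h^2$. The function $\max(x_1,\dots,x_q)$ on $[0,1]^q$ has an upper $8h$-certified network with $O(q(K+m))$ units, depth at most 5, and parameters bounded by $\Lambda^{O(K)}$.

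*Proof.* For $0\le k<K$ and $0\le j<m$, define
$$
r_{ik}=\sigma(x_i-k/K),\qquad s_{ik}=\min(1,r_{ik}/h),\qquad S_k=\min\Big(1,\sum_is_{ik}\Big),\qquad S_K=0,
$$
$$
y_{ij}=\sigma\Big(\sum_k\Lambda^k(r_{ik}-jh\,s_{ik})\Big),\qquad Y=\sum_j\min\Big(h\sum_k\Lambda^kS_k,\ \sum_iy_{ij}\Big),
$$
$$
F_k=\min\big(1/K,\ \Lambda^{-k}Y+m\Lambda S_{k+1}\big),\qquad g=\sum_kF_k .
$$

*Upper certificate.* Increase the maximum over the box by at most $h$, so that it equals $k/K+\xi$ with $h\le\xi\le1/K$. The variables $r,s,S$ of window index above $k$ vanish. By (3.1), as in Lemma 3.2,
$$
y_{ij}\le\Lambda^k\big(\sigma(\xi-jh)+2/\Lambda\big),\qquad h\sum_{k'}\Lambda^{k'}S_{k'}\le\Lambda^k(h+2/\Lambda).
$$
At most $\xi/h+1$ indices satisfy $jh<\xi$. Using the second bound for these and the first for the others gives
$$
Y\le\Lambda^k(\xi+h+2qm/\Lambda)\le\Lambda^k(\xi+3h).
$$
The terms of $g$ before $F_k$ total at most $k/K$, and $F_k\le\xi+3h$. The later terms total at most $4K/\Lambda\le4h$. The excess over the original maximum is at most $8h$.

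*Accuracy from below.* Consider a true state, in which all $F_k\ge0$. Write its largest coordinate as $x_i=k/K+\xi$ with $0\le k<K$ and $0\le\xi\le1/K$. In the sum defining $y_{ij}$, the terms before index $k$ are nonnegative and the later ones vanish.

If $\xi\ge h$, then $S_0=\dots=S_k=1$ and
$$Y\ge\Lambda^k\sum_j\min(h,\sigma(\xi-jh))=\Lambda^k\xi.$$
Hence $g\ge x_i$.

If $\xi<h$, it suffices to show $g\ge k/K$, and we may assume $k\ge1$. Then $S_0=\dots=S_{k-1}=1$, so $F_0,\dots,F_{k-2}$ equal $1/K$. Also $y_{ij}\ge\Lambda^{k-1}(h-\Lambda S_k)$, which gives $\Lambda^{1-k}Y\ge1/K-m\Lambda S_k$. Thus $F_{k-1}=1/K$ as well. ∎

**Theorem 3.6.** Every piecewise linear $f$ on $\Omega$ satisfies, for $L_0\le L\le N$,
$$
E^+(f;N,L)\le\frac{C}{NL},\qquad E(f;N,L)\le\frac CN .
$$
If $f$ has an oblique crease, both errors are at least $c/(NL\log N)$.

*Proof.* The lower bound is Corollary 2.11.

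For $E^+$, use Theorem 2.7 to write $f=\max_i\min_j\ell_{ij}$. Normalize so that all $\ell_{ij}$ take values in $[0,1]$. On a feasible state with input $x$, each inner minimum is at most $f(x)$. Clip these minima to $[0,1]$ and feed them to Lemma 3.5, with $K=\lfloor cL\rfloor$ and $m=\lfloor cN\rfloor$. Lemma 3.3 concludes.

For $E$, we extend the range of $f$ to intervals with reversed endpoints, as in [6]. In one variable, set
$$
(Qf)(a,b)=\max_{[b,a]}f\ \text{ if }b\le a,\qquad (Qf)(a,b)=\min_{[a,b]}f\ \text{ if }a\le b .
$$
This is nondecreasing in $a$ and nonincreasing in $b$. Applying $Q$ to each coordinate in turn gives a function $\Gamma(a,b)$ on $\Omega^2$ with the same monotonicity. For every box $[l,u]$,
$$
\Gamma(u,l)=\max_{[l,u]}f,\qquad \Gamma(l,u)=\min_{[l,u]}f .
$$
The function $\Gamma$ is continuous, and it is piecewise linear because projections of polyhedra are polyhedra. By Theorem 2.7, $\Gamma=\max_i\min_j\ell_{ij}$, where each $\ell_{ij}$ is affine, nondecreasing in $a$ and nonincreasing in $b$. For $x\in[l,u]$ we therefore have
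$$
\ell_{ij}(l,u)\le\ell_{ij}(x,x)\le\ell_{ij}(u,l).
$$

Normalize the $\ell_{ij}$ to take values in $[0,1]$, and let
$$
M(t_1,\dots,t_q)=\sum_{k=0}^{n-1}\min\Big(\frac1n,\ \sum_i\sigma\big(t_i-\tfrac kn\big)\Big).
$$
This network maps $[0,1]^q$ to $[0,1]$ and is within $1/n$ of the maximum. By Lemma 2.3(i), its feasible values on a box lie between its values at the lowest and highest vertices. The same holds for $1-M(1-t_1,\dots,1-t_q)$ and the minimum.

Substitute these two networks in $\max_i\min_j\ell_{ij}(x,x)$. The feasible outputs lie in $[\Gamma(l,u)-2/n,\Gamma(u,l)+2/n]$. The network has $O(n)$ units, depth 4 and bounded parameters. Take $n=\lfloor cN\rfloor$. ∎

## 4. Examples

### 4.1. Approximation of $x^2$

Without a certificate, $O(\log(1/\varepsilon))$ units with bounded weights suffice [15]. By Theorem 3.4 with $L=N$, the triangle relaxation requires $\varepsilon^{-1/4}$ units, up to a logarithmic factor.

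This order also holds for the number of nonzero weights. With equal knots, $c_{kj}$ and $\theta_{kj}$ in Lemma 3.2 are independent of $k$, apart from the initial slope of each window. The nonnegative sums $\sum_k\Lambda^kr_k$, $\sum_k\Lambda^ks_k$ and $Y$ can each be stored in one exactly relaxed unit. This leaves $O(K+m)$ weights.

Under IBP the cost is of order $\varepsilon^{-1/2}$, whatever the depth and weights. The interpolant with one hidden layer attains it. For the converse, propagate the boxes $[0,t]$. Each of the $2N$ pre-activation bounds is monotone in $t$, so $[0,1]$ splits into at most $2N+1$ intervals on which they all have constant sign. On each such interval the upper output bound is affine in $t$, and it must be within $\varepsilon$ of $t^2$. Hence $\varepsilon\ge\frac18(2N+1)^{-2}$.

The triangle relaxation thus saves a square root over IBP, and the saving requires depth.

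### 4.2. Approximation of $x_1x_2$

On $[0,1]^2$, for $L_0\le L\le N$,
$$
\frac{c}{(NL\log N)^2}\le E(x_1x_2;N,L)\le\frac{C\log^2N}{(NL)^2}.
$$
The lower bound is Corollary 2.11. For the upper bound, take $K,m$ as in Theorem 3.4, and set $n=Km$ and $\eta=n^{-2}$. The product is within $3\eta$ of $\exp(\log(x_1+\eta)+\log(x_2+\eta))$.

Interpolate the logarithm on $n$ geometric pieces and the exponential on $n$ equal pieces. Both errors are $O(n^{-2}\log^2n)$. Apply Lemma 3.2 with $\gamma=N^{-10}$, which absorbs the normalization factors $O(n^2)$. Then compose, clip and rescale as in Theorem 3.4.

### 4.3. Approximation of $\max(x_1,x_2)$

One unit represents the maximum exactly. By Theorem 3.6, certifying it at polylogarithmic depth costs $1/\varepsilon$ units, up to logarithms. Certifying it from above at unrestricted depth costs $\varepsilon^{-1/2}$ units, up to logarithms.

The dependence on $\Pi$ in Theorem 2.10(b) cannot be dropped, even for two-sided certificates. The maximum is within $1/n$ of $\frac1n\log(e^{nx_1}+e^{nx_2})$. With $n$ pieces, one can interpolate $e^{nx}$ within a factor $e$, and the logarithm on $[2,2e^n]$ within 1. Lemma 3.2, with $K=m=\lceil\sqrt n\rceil$ and $\gamma$ small enough, then gives an $O(1/n)$-certified network with $O(\sqrt n)$ units, bounded depth and very large weights.

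## 5. Conclusion

We determined, up to logarithms, the certified approximation rate of ReLU networks with polynomially bounded weights for analytic functions of one variable, for the class of Theorem 3.4, and for the product. No single-neuron verifier certifies a faster rate for any non-affine $C^2$ function. Depth improves the error only polynomially.

Three questions remain open. The first is the exact rate for general smooth functions of several variables. The second is the gap of a factor $L\log N$ for two-sided certificates of multivariate piecewise linear functions. The third is whether polynomial lower bounds persist when the weights are completely unrestricted.
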